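# A Polynomial Iteration Bound for ADMM with Adaptive Diagonal Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a fixed scalar penalty, ADMM can need exponentially many passes on a linear program. We show that adapting the penalties is enough to obtain a polynomial bound. We give a rule that sets one penalty per coordinate from the multipliers and residuals of ADMM itself. The iterates are never restarted, averaged or extrapolated.

The rule applies to the minimization of any closed convex function over the nonnegative orthant in ℝⁿ, given a strictly positive dual feasible vector, a bound on its duality gap, and a bound M that quantifies strict primal feasibility. It reaches relative accuracy ε in O(n³ log³(M/ε)) passes. After one slack variable is added and the sign constraints are relaxed by ε/2, it applies to every solvable linear or convex quadratic program. The count is then O(n³ log³(nR/ε)), where R is a known bound on the objective coefficients and on one solution. No condition number of the constraint matrix appears. The first bound also holds over the semidefinite cone, with a matrix scaling in place of the diagonal one. All bounds are for exact arithmetic.

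## 1 Introduction

The alternating direction method of multipliers (ADMM) [3] is widely used on problems of the form

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

with $Q$ symmetric positive semi-definite. Boley [2] wrote ADMM for (1) as a matrix recurrence governed by a vector of flags, which mark the active constraints. His analysis explains both the linear convergence near a solution and the long stretches of "constant steps" before it. It puts no bound on the length of those stretches. Section 6 gives a linear program in two variables on which every fixed scalar penalty needs exponentially many passes. In this paper we ask whether such delays can be removed by changing only the penalties.

The general guarantees for ADMM are sublinear [8]. Linear rates are known for linear programs, with or without restarts [1, 7], but they involve error-bound constants that can be exponentially large. Slow regions in conic programs are studied in [10]. The first-order method of Cole, Hertrich, Tao and Végh [5] depends only logarithmically on $b$ and $c$, but polynomially on a circuit imbalance of $A$, which can also be exponential. ADMM has been used as the inner solver of a barrier method [14], with an iteration bound polynomial in $1/\varepsilon$. Variable penalties go back at least to [9, 12], and separate penalties for separate constraints are used in practice [16, 17, 18]. We know of no earlier penalty rule for which the number of passes is proved to be polynomial on general linear programs.

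We treat the more general problem

$$\min\ f(x)\quad\text{s.t.}\quad x\ge0, \tag{2}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and the optimal value $f^*$ is finite. For (1), $f$ is the quadratic objective on $\{Ax=b\}$ and $+\infty$ elsewhere. Products, quotients and inequalities of vectors are taken entrywise, $e$ is the vector of ones, and $\|\cdot\|$ is the 2-norm.

We say that a vector $v$ has *gap at most $G$* if

$$f(y)\ \ge\ f^*-G+\langle v,y\rangle\qquad\text{for all }y\in\mathbb R^n. \tag{3}$$

For $v\ge0$, this says that $v$ is dual feasible with dual value at least $f^*-G$. The penalty rule takes as input a vector $d^0>0$ and numbers $G_0>0$, $M\ge1$ such that:

- **(A1)** $d^0$ has gap at most $G_0$.
- **(A2)** Some point $x^\circ\ge G_0/(Md^0)$ has $f(x^\circ)\le f^*+G_0$.

By (A1), $f$ is coercive on the orthant, so (2) has a solution $x^*$. A suitable $M$ then exists whenever $f$ is finite at some strictly positive point. The point $x^\circ$ need not be known.

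**Theorem 1.** Assume (A1) and (A2). Let $0<\varepsilon\le1/2$ and $L=\log_2(M/\varepsilon)$. Run ADMM (Algorithm 1) from zero, with the penalties chosen by Algorithm 2. Within $O(n^3L^3)$ passes it reports an iterate $x$ with

$$|f(x)-f^*|\le\varepsilon G_0,\qquad x\ge-\varepsilon G_0/(Md^0).$$

Apart from scalar factors, the penalty vector changes only $O(nL)$ times. The implied constants are absolute.

No smoothness, strong convexity, uniqueness, strict complementarity or error bound is assumed. The rule costs $O(n)$ operations per pass and has no access to $f$ except through the ADMM iterates. For (1), both assumptions can be arranged by a small change of the problem.

**Corollary 2.** Suppose (1) has a solution $x^*$. Let $R\ge1$ be a given bound on $\|x^*\|_1$ and on the absolute values of the entries of $Q$ and $c$, and let $0<\varepsilon\le1/2$. Add one slack variable and one equation to (1), and relax $x\ge0$ to $x\ge-(\varepsilon/2)e$, as described in Section 4. On this program, ADMM with the penalties of Algorithm 2 finds an $x$ with

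$$Ax=b,\qquad x\ge-\varepsilon e,\qquad \tfrac12x^TQx+c^Tx\le f^*+\varepsilon$$

in $O(n^3\log^3(nR/\varepsilon))$ passes.

The closest ideas come from rescaling methods for conic feasibility, in particular those of Chubanov [4], Peña and Soheili [15], and Dadush, Végh and Zambelli [6]. There a simple iteration either succeeds or finds a better scaling, and a product or determinant limits the number of rescalings. We borrow this outline. We measure progress by the product of the dual slacks, in the manner of potential reduction methods [11]. What has to be shown here is that one uninterrupted ADMM run supplies both the rescalings and the certificates of progress. The obstacles are that its iterates are infeasible and that it solves an optimization problem with unknown optimal value.

Our bounds count passes, and we do not analyze bit lengths. The constants are large, and interior-point methods have better bounds for (1). The result concerns what ADMM can achieve, and we make no claim about practical speed.

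## 2 ADMM Iteration with a Penalty Vector

We carry the unscaled multiplier $s$, so that a change of penalty leaves the iterates as they are. A hat marks the value after a pass.

**Algorithm 1: One Pass of ADMM with Penalties $\rho\in\mathbb R^n_{>0}$**

Input: $z,s$.

1. Set $\hat x=\arg\min_y\ f(y)-\langle s,y\rangle+\frac12\sum_i\rho_i(y_i-z_i)^2$.
2. Set $\hat z=\max\{0,\ \hat x-s/\rho\}$.
3. Set $\hat s=s-\rho(\hat x-\hat z)$.

Output: $\hat x,\hat z,\hat s$.

For (1), step 1 is one linear solve. If all $\rho_i$ are equal and $u=-s/\rho$, this is the iteration studied in [2].

Since $\hat s=\max\{0,s-\rho\hat x\}$, the conditions

$$z\ge0,\qquad s\ge0,\qquad\langle z,s\rangle=0$$

hold after every pass. They also hold at the starting point $z=s=0$. The flagged coordinates are those with $s_i>0$.

By the optimality condition for step 1, the vector

$$\hat\sigma=s-\rho(\hat x-z)$$

is a subgradient of $f$ at $\hat x$. We call the four vectors $(x,\sigma,z,s)$ produced by the latest pass the *state*. The subgradient inequality shows that

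$$\sigma\ \text{ has gap at most }\ f^*-f(x)+\langle\sigma,x\rangle. \tag{4}$$

## 3 Scaled Variables with a Monotone Residual

Our penalties have the form $\rho=\lambda d^2$, with a scalar $\lambda>0$ and a vector $d>0$. For the current $\lambda$ and $d$, put

$$X=\lambda dx,\qquad Z=\lambda dz,\qquad Y=s/d,$$

$$p=X-Z,\qquad q=(\sigma-s)/d,\qquad E=\|p\|^2+\|q\|^2 .$$

Thus $p$ and $q$ are the scaled primal and dual residuals. Doubling $\lambda$ between passes doubles $p$ and leaves $q$ and $Y$ unchanged. The *step* of a pass is $r=\hat X-Z$.

**Lemma 3.** In the scaling used for a pass,

a. $\hat p=Y-\hat Y$ and $\hat q=Z-\hat Z$;

b. $r=\hat p-\hat q$, which is the change in $Z-Y$;

c. $\langle\hat p,\hat q\rangle\le0$.

**Proof:** Algorithm 1 gives $\hat Y=Y-(\hat X-\hat Z)$ and $\hat\sigma/d=Y-r$. These imply (a) and (b). By complementarity, $\langle\hat p,\hat q\rangle=-\langle Y,\hat Z\rangle-\langle\hat Y,Z\rangle\le0$. ∎

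For a fixed penalty it is well known that the steps of ADMM do not grow [2, 8]. We need a version that survives a change of penalty.

**Lemma 4.** Let $E$ be the residual of the state before a pass, measured in the scaling used for that pass. Then

$$\hat E\le\|r\|^2\le E .$$

If two consecutive passes use the same $\lambda$ and $d$, their steps $r,r'$ satisfy

$$\|r'-r\|^2\le\|r\|^2-\|r'\|^2 .$$

**Proof:** The inequality $\hat E\le\|r\|^2$ follows from Lemma 3(b,c). Subgradients are monotone, so $\langle\hat\sigma-\sigma,\hat x-x\rangle\ge0$. In scaled variables this reads

$$\langle r+q,\ r-p\rangle\le0, \tag{5}$$

or equivalently $\|r-\frac12(p-q)\|\le\frac12\|p+q\|$. Hence

$$\|r\|\le\tfrac12\big(\|p-q\|+\|p+q\|\big)\le\sqrt E .$$

For the last claim, apply (5) to the second pass. The residuals before it satisfy $p-q=r$ and $\langle p,q\rangle\le0$. So $\|r'\|^2\le\langle r',r\rangle$, which is the claim. ∎

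The next lemma applies when the scaling vector $d$ is itself dual feasible.

**Lemma 5.** Suppose $d$ has gap at most $G$. Put $\beta=\lambda G$, $X^*=\lambda dx^*$ and

$$V=\|Z-X^*\|^2+\|Y-e\|^2 .$$

Then $\|X^*\|\le\langle e,X^*\rangle\le\beta$. The state produced by a pass with penalties $\lambda d^2$ satisfies

$$\lambda\langle\sigma-d,x\rangle\le\langle q-e,Z\rangle+\langle p,Y-e\rangle, \tag{6}$$

$$\langle e,Z\rangle\le\beta+\langle q,Z-X^*\rangle+\langle p,Y-e\rangle. \tag{7}$$

If $V_{\rm old}$ is the value of $V$ before that pass, then

$$V\le V_{\rm old}-E+2\beta. \tag{8}$$

**Proof:** Taking $y=x^*$ in (3) gives $\langle d,x^*\rangle\le G$, which is the first claim.

The left side of (6) equals $\langle Y+q-e,\ Z+p\rangle$. Expanding it and using $\langle Y,Z\rangle=0$ and $\langle p,q\rangle\le0$ gives (6).

Next, add the inequalities $f(x)\ge f^*-G+\langle d,x\rangle$ and $f^*\ge f(x)+\langle\sigma,x^*-x\rangle$. Since $\langle s,x^*\rangle\ge0$, we get

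$$\lambda\langle\sigma-d,x\rangle\ge\lambda\langle\sigma,x^*\rangle-\beta\ge\langle q,X^*\rangle-\beta .$$

Together with (6), this gives (7).

By Lemma 3(a), the scaled iterates before the pass were $Z+q$ and $Y+p$. Therefore

$$V_{\rm old}-V=E+2\langle q,Z-X^*\rangle+2\langle p,Y-e\rangle,$$

and (8) follows from (7) and $Z\ge0$. ∎

When $\beta$ is small, (8) forces the whole residual to become small. When $\beta$ is large, $z$ may take constant steps for a very long time, and $q$ need not shrink. The primal residual $p$ must still become small, unless the multiplier travels far. We prove this by summation by parts, a device that is used in [13] to control multiplier steps in nonconvex ADMM.

**Lemma 6.** Consider $K\ge1$ consecutive passes with the same $\lambda$ and $d$, which take the residual from $E_0$ to $E_K$. Suppose that $\|Y-e\|\le\tau$ before the first pass and after each pass, and that $\|p\|^2\ge\eta>0$ after each pass. Then

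$$K\le\frac{4\tau\sqrt{E_0}}{\eta}+\frac{\tau^2(E_0-E_K)}{\eta^2}.$$

**Proof:** Index the passes by $k=1,\dots,K$. By Lemma 3,

$$\|p_k\|^2\le\langle p_k,r_k\rangle=\langle Y_{k-1}-Y_k,\ r_k\rangle .$$

Summing over $k$,

$$K\eta\le\langle Y_0-e,r_1\rangle-\langle Y_K-e,r_K\rangle+\sum_{k=1}^{K-1}\langle Y_k-e,\ r_{k+1}-r_k\rangle .$$

Lemma 4 gives $\|r_k\|\le\sqrt{E_0}$ and $\sum_k\|r_{k+1}-r_k\|^2\le E_0-E_K$. By the Cauchy–Schwarz inequality,

$$K\eta\le2\tau\sqrt{E_0}+\tau\sqrt{K(E_0-E_K)}\le2\tau\sqrt{E_0}+\frac{K\eta}2+\frac{\tau^2(E_0-E_K)}{2\eta}.$$

Rearranging proves the lemma. ∎

This bound depends neither on $\lambda$ nor on the distance to a solution.

## 4 ADMM as a Sequence of Sweeps

We group the passes into *sweeps*. During a sweep $d$ is fixed, while $\lambda$ starts small and is repeatedly doubled. At the end, $d$ moves toward the current $\sigma$. Throughout, $\tau=20n$. The first sweep starts with $z=s=0$, $d=d^0$ and $G=G_0$.

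**Algorithm 2: One Sweep of the Penalty Rule**

Input: $z,s,d,G$. Every pass below is Algorithm 1 with $\rho=\lambda d^2$.

Let $H$ be the least number with $d^0\le Hd$, and let $J=\lceil\log_2(1000\max\{2\tau,MH\})\rceil$.

1. Set $\lambda=1/(1000\,G)$. Make passes until one ends with $E\le1/250$.
2. Continue to make passes. After each one, apply the first of the following cases that holds, if any.
   - (a) If $\|Y-e\|>\tau$, end the sweep with $d'=d+(\sigma-d)/\tau$ and $G'=G$.
   - (b) If $\lambda$ has been doubled $J$ times, report $x$, and end the sweep with $d'=(d+\sigma)/2$ and $G'=2G/3$.
   - (c) If $\|p\|^2\le1/(500J)$, double $\lambda$.

Output: the current $z,s$, together with $d',G'$, for the next sweep.

We will show that every sweep starts with

$$d>0\ \text{ of gap at most }G,\qquad\langle d,z\rangle\le2G,\qquad\|s/d-e\|\le\tau-1. \tag{9}$$

For the first sweep, (9) follows from (A1) and $\sqrt n\le\tau-1$.

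**Lemma 7.** A sweep that starts with (9) ends after at most $3000\,\tau^2J^2$ passes. Throughout step 2 we have $E\le1/100$. Before each pass of step 2 we have $\|Y-e\|\le\tau$.

**Proof:**

1. In step 1, $\beta=1/1000$. At the start, $\|Z-X^*\|\le\langle e,Z\rangle+\langle e,X^*\rangle\le3\beta$, so $V\le(\tau-1)^2+9\beta^2$. By (8), each pass that ends with $E>1/250$ lowers $V$ by at least $1/500$. The last pass raises $V$ by at most $1/500$. Hence step 1 takes at most $500\tau^2+1$ passes and ends with $\|Y-e\|^2\le V\le\tau^2$. By test (a), the bound $\|Y-e\|\le\tau$ then holds before every pass of step 2.

2. Put $\eta=1/(500J)$. In step 2, passes do not increase $E$, by Lemma 4. Each doubling increases $E$ by $3\|p\|^2\le3\eta$. So
$$E\le\frac1{250}+3J\eta=\frac1{100}.$$
For the same reason, the decreases of $E$ over all passes of step 2 add up to at most $1/100$.

3. At most $J+1$ passes of step 2 trigger one of (a), (b), (c). The others form at most $J$ runs of consecutive passes, each with a fixed $\lambda$. Lemma 6 applies to every finite initial part of such a run. So the runs are finite, and their total length is at most
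$$J\cdot\frac{4\tau}{10\,\eta}+\frac{\tau^2}{100\,\eta^2}=200\,\tau J^2+2500\,\tau^2J^2 .$$

Since $\tau\ge20$ and $J\ge16$, these counts add up to at most $3000\,\tau^2J^2$. ∎

**Lemma 8.** If a sweep starts with (9), then so does the next one. Moreover:

a. If the sweep ends in case (a), then $d'\ge(1-0.055/n)\,d$ and $\prod_id_i'\ge\frac32\prod_id_i$.

b. If it ends in case (b), then $d'\ge0.45\,d$, and the reported point satisfies
$$|f(x)-f^*|\le G/3,\qquad x\ge-G/(10Md^0).$$

**Proof:** Unprimed quantities refer to the state after the last pass of the sweep, in the scaling of that pass. By Lemma 7, $\|p\|\le0.1$ and $\|q\|\le0.1$. In particular,

$$\langle q,Z\rangle\le0.1\,\langle e,Z\rangle. \tag{10}$$

*1. The size of $z$.* In case (a) we have $\|Y-e\|>\tau\ge\|Y+p-e\|$, because $Y+p$ is the scaled multiplier before the pass. Hence

$$\langle p,Y-e\rangle\le0\qquad\text{in case (a)}. \tag{11}$$

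In case (b) we have $\|Y-e\|\le\tau$ and

$$\beta=2^J/1000\ge\max\{2\tau,MH\}, \tag{12}$$

so $\langle p,Y-e\rangle\le\beta/20$. In both cases (7) gives $0.9\,\langle e,Z\rangle\le1.15\,\beta$, and therefore

$$\langle e,Z\rangle\le4\beta/3. \tag{13}$$

By (10), $\lambda\langle\sigma-d,z\rangle=\langle q-e,Z\rangle\le0$. Thus $\langle d',z\rangle\le\langle d,z\rangle\le4G/3\le2G'$. This is the second condition in (9).

*2. Case (a): the gap does not increase.* From (6), (10) and (11) we get $\langle\sigma-d,x\rangle\le0$. Since $d$ has gap at most $G$,

$$f^*-f(x)+\langle\sigma,x\rangle\le G+\langle\sigma-d,x\rangle\le G .$$

By (4), $\sigma$ has gap at most $G$. So does $d'$, which is a convex combination of $d$ and $\sigma$.

*3. Case (a): the product grows.* Put $h=\sigma/d-e=Y-e+q$, so that $d'=d\,(e+h/\tau)$. We have

$$h\ge-1.1\,e,\qquad\tau-0.1\le\|h\|\le\tau+0.2 .$$

The first inequality gives $d'\ge(1-0.055/n)\,d>0$. The positive part of $h$ satisfies

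$$\|h_+\|\ge\tau-0.1-1.1\sqrt n\ge0.94\,\tau .$$

Treating the positive and negative entries separately,

$$\prod_i\Big(1+\frac{h_i}\tau\Big)\ge\Big(1+\frac{\|h_+\|}\tau\Big)\Big(1-\frac{0.055}n\Big)^n\ge1.94\cdot0.945>\frac32 .$$

*4. Case (a): the scaled multiplier returns below the threshold.* Let

$$h'=\sigma/d'-e=(1-1/\tau)\,\frac{h}{e+h/\tau}.$$

If $h_i<0$, then $|h_i'|\le1.2$. If $h_i\ge0$, then

$$h_i'^2\le\frac{h_i^2}{1+h_i/\tau}=h_i^2-\frac{h_i^3}{\tau+h_i}\le h_i^2-\frac{h_i^3}{2.01\,\tau}.$$

By Hölder's inequality and $\tau/\sqrt n\ge20$,

$$\sum_{h_i\ge0}\frac{h_i^3}{2.01\,\tau}\ge\frac{\|h_+\|^3}{2.01\,\tau\sqrt n}\ge\frac{0.83\,\tau^2}{2.01\sqrt n}\ge8\tau .$$

Hence $\|h'\|^2\le(\tau+0.2)^2+1.44\,n-8\tau\le(\tau-3)^2$. Also $\|(\sigma-s)/d'\|\le0.1/0.945$. Therefore $\|s/d'-e\|\le\tau-1$, which completes case (a).

*5. Case (b): the iterate is nearly optimal.* By (10), (12), (13) and $\|Y\|\le\tau+\sqrt n\le\beta$,

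$$\lambda\langle\sigma,x\rangle=\langle Y+q,Z+p\rangle\le\langle q,Z\rangle+\langle Y,p\rangle\le\frac{2\beta}{15}+\frac\beta{10}.$$

That is,

$$\langle\sigma,x\rangle\le7G/30. \tag{14}$$

Also $\lambda\langle\sigma,x^*\rangle\ge\langle q,X^*\rangle\ge-\beta/10$. Thus

$$f(x)-f^*\le\langle\sigma,x-x^*\rangle\le G/3 .$$

For feasibility, use $z\ge0$, $d^0\le Hd$ and (12):

$$x=z+\frac p{\lambda d}\ \ge\ -\frac{H}{10\,\lambda d^0}\ \ge\ -\frac G{10Md^0}.$$

With $\omega=G/(10G_0)$, assumption (A2) now gives $x+\omega x^\circ\ge0$. So $(x+\omega x^\circ)/(1+\omega)$ is feasible for (2). By convexity, $f(x)+\omega f(x^\circ)\ge(1+\omega)f^*$, and hence

$$f(x)\ge f^*-G/10. \tag{15}$$

*6. Case (b): the new scaling.* By (4), (14) and (15), $\sigma$ has gap at most $G/3$. So $d'=(d+\sigma)/2$ has gap at most $2G/3=G'$. Finally,

$$2d'-s=d\,(e+q)\ge0.9\,d .$$

This gives $d'\ge0.45\,d$ and $0\le s\le2d'$. Hence $\|s/d'-e\|\le\sqrt n\le\tau-1$. ∎

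**Convergence properties.**

Each sweep either enlarges the product of the entries of $d$ or shrinks the gap bound $G$. Strict primal feasibility limits how often the first can happen.

**Proof of Theorem 1:** By Lemmas 7 and 8, every sweep is finite and starts with (9). Taking $y=x^\circ$ in (3) gives $\langle d,x^\circ\rangle\le G_0+G\le2G_0$. By (A2),

$$\sum_id_i/d_i^0\le2M. \tag{16}$$

For $d=d^0$ this shows that $n\le2M$.

Suppose that so far $k_a$ sweeps have ended in case (a) and $k_b$ in case (b). By Lemma 8 and (16),

$$(3/2)^{k_a}\,(0.45)^{nk_b}\le\prod_i\frac{d_i}{d_i^0}\le(2M)^n,$$

so that

$$k_a\le n\big(2.5\ln(2M)+2k_b\big). \tag{17}$$

The lower bounds on $d'$ in Lemma 8 also give

$$\ln H\le0.06\,k_a/n+0.8\,k_b. \tag{18}$$

Let $m=\lceil\log_{3/2}(1/\varepsilon)\rceil$, so $m=O(L)$. By (17), the $m$-th report is made within $O(nL)$ sweeps. By (17), (18) and $\tau\le40M$, each of these sweeps has $J=O(L)$. By Lemma 7, each takes $O(n^2L^2)$ passes. The total is $O(n^3L^3)$, and $d$ changes once per sweep.

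At the $m$-th report, $G=(2/3)^{m-1}G_0\le\frac32\varepsilon G_0$. Lemma 8(b) gives the stated accuracy. ∎

**Proof of Corollary 2:** Put $\theta=\varepsilon/2$ and $R'=R+n+1$. For $y\in\mathbb R^{n+1}$, write $x=(y_1,\dots,y_n)-\theta e$. Define

$$\tilde f(y)=\tfrac12x^TQx+c^Tx\qquad\text{if }Ax=b\text{ and }\langle e,y\rangle=R',$$

and $\tilde f(y)=+\infty$ otherwise. The modified program is to minimize $\tilde f$ over $y\ge0$. Up to a constant in the objective, it has the form (1). Call its optimal value $\tilde f^*$.

The point $y^\circ=(x^*+\theta e,\ R'-\|x^*\|_1-n\theta)$ satisfies $y^\circ\ge\theta e$ and $\tilde f(y^\circ)=f^*$. Take $d^0=(c,0)+2Re$, so that $d^0\ge e$. Wherever $\tilde f$ is finite,

$$\tilde f(y)-\langle d^0,y\rangle=\tfrac12x^TQx-\theta\langle c,e\rangle-2RR'\ge-3RR'.$$

It follows that

$$-3RR'\le\tilde f^*\le f^*\le R^3/2+R^2 .$$

Therefore (A1) and (A2) hold for $\tilde f$ with $G_0=5R'^3$ and $M=G_0/\theta$.

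Apply Theorem 1 with accuracy $\theta/G_0$, so that $L=O(\log(nR/\varepsilon))$. The reported $y$ satisfies $\tilde f(y)\le f^*+\theta$ and $y\ge-\theta e$. The corresponding $x$ has the stated properties. ∎

**Remark 9.** At the end of a sweep, an unflagged coordinate has $\sigma_i\le d_i/10$. So both updates lower $d_i$ on every unflagged coordinate, and they can raise it only on flagged ones. For a linear program, step 1 of Algorithm 1 is a projection onto $\{Ax=b\}$ in a metric that does not depend on $\lambda$. One matrix factorization per sweep then suffices, or $O(nL)$ in all.

## 5 Semidefinite Constraints

Now let $x$ range over the symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm. Read $\ge$ as the semidefinite order, $e$ as the identity, and $1/d$ as $d^{-1}$. Then (2), (3), (A1) and (A2) keep their meaning, and (2) includes semidefinite programs.

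For $d$ positive definite, use the penalty term $\frac\lambda2\|d^{1/2}(x-z)d^{1/2}\|^2$ and the scaled variables

$$X=\lambda d^{1/2}xd^{1/2},\qquad Z=\lambda d^{1/2}zd^{1/2},$$

$$Y=d^{-1/2}sd^{-1/2},\qquad q=d^{-1/2}(\sigma-s)d^{-1/2}.$$

A pass of ADMM computes $\hat x$ with this penalty term. It then takes $\hat Z$ and $\hat Y$ to be the positive and negative parts of $\hat X-Y$, which needs one eigenvalue decomposition. The subgradient is $\hat\sigma=s-\lambda d(\hat x-z)d$. Algorithm 2 is otherwise unchanged.

**Theorem 10.** With these conventions, and under (A1) and (A2), Theorem 1 holds for the cone of positive semi-definite $n\times n$ matrices.

**Proof:** The scalings preserve the cone, and they multiply the inner product of a primal and a dual matrix by $\lambda$. Beyond this, Lemmas 3–7 and parts 1 and 2 of Lemma 8 use three facts about the orthant:

- Two elements of the cone have a nonnegative inner product.
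- The positive and negative parts of an element are orthogonal.
- $\|Z\|\le\langle e,Z\rangle$ for $Z\ge0$.

All three hold for matrices.

In parts 3 and 4 of Lemma 8, let the $h_i$ be the eigenvalues of $h=Y-e+q$. They are at least $-1.1$, since the Frobenius norm bounds the spectral norm. With $C=e+h/\tau$ we have $d'=d^{1/2}Cd^{1/2}$. Part 3 then gives $d'\ge(1-0.055/n)\,d$ and $\det d'\ge\frac32\det d$.

By the polar decomposition, $(d')^{-1/2}=UC^{-1/2}d^{-1/2}$ for an orthogonal $U$. Hence

$$(d')^{-1/2}\,s\,(d')^{-1/2}-e=U\big[(1-1/\tau)\,hC^{-1}-C^{-1/2}qC^{-1/2}\big]U^T .$$

The first term in the brackets has the eigenvalues $h_i'$ estimated in part 4. The second has norm at most $0.1/0.945$. So part 4 holds.

In part 5, the feasibility estimate becomes

$$x=z+\lambda^{-1}d^{-1/2}pd^{-1/2}\ \ge\ -\frac{d^{-1}}{10\lambda}\ \ge\ -\frac{H\,(d^0)^{-1}}{10\lambda},$$

and the rest is unchanged. In part 6 we have $2d'-s=d^{1/2}(e+q)d^{1/2}\ge0.9\,d$. So $d'\ge0.45\,d$, and the eigenvalues of the rescaled multiplier lie in $[0,2]$.

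Finally, (16) becomes $\operatorname{tr}\big(d\,(d^0)^{-1}\big)\le2M$, which gives $\det d/\det d^0\le(2M)^n$. The counting in the proof of Theorem 1 now applies with determinants in place of products. ∎

## 6 Example

We compare fixed and adaptive penalties on the linear program

$$\min\ x_1+x_2\quad\text{s.t.}\quad-x_1+\delta x_2=\delta,\ \ x\ge0,$$

where $\delta=2^{-\ell}$ and $\ell\ge2$. The solution is $x^*=(0,1)$, with value $1$. Any point that satisfies the equation and has $x_2\le1/2$ has objective value at most $1/2$.

First run ADMM from $z=s=0$ with any fixed scalar $\rho>0$. Let $N$ be the orthogonal projector onto the nullspace of $A=(-1,\ \delta)$, and let $a$ be the shortest solution of the equation. Then

$$a=\frac{\delta}{1+\delta^2}\,(-1,\ \delta),\qquad Nc=\frac{1+\delta}{1+\delta^2}\,(\delta,\ 1),$$

and each pass computes $\hat x=a+N\big(z+(s-c)/\rho\big)$. There are two cases.

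(a) Suppose $\rho\le1/\delta$. By induction, after $k\le1/\delta$ passes we have $z=0$ and $s=Nc-k\rho a\ge0$. This is the constant step regime of [2], with both flags set. The first pass gives $x=a-Nc/\rho$, and the later ones give $x=a$. So $x_2\le\delta^2$ throughout.

(b) Suppose $\rho>1/\delta$. The first pass has $\|\hat x-z\|^2=\|a\|^2+\|Nc\|^2/\rho^2\le3\delta^2$. By Lemma 4 with $d=e$ and $\lambda=\rho$, no later step is longer. By Lemma 3(b) and complementarity, $\|x\|\le\sqrt3\,k\delta$ at pass $k$.

In either case $x_2\le1/2$ for the first $2^{\ell-2}$ passes. So, whichever fixed $\rho$ is chosen, the objective error stays at least $1/2$ for that many passes.

For the adaptive rule, take $d^0=(1,1)$, $G_0=2$ and $M=2/\delta$. Assumption (A1) holds because $d^0=c$, and (A2) holds with $x^\circ=(\delta,2)$. By Theorem 1, Algorithm 2 reports a point with objective error at most $2\varepsilon$ within $O\big((\ell+\log(1/\varepsilon))^3\big)$ passes.
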